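# Sparse Recovery from Bounded Adapted Regressors and the Price of Feedback on a Given Support

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many samples turn conditional excitation into the sample-path conditions of compressive sensing, when the regressors have bounded entries and may depend arbitrarily on the past. Let $m$ be the dimension and $s$ the sparsity. Our main result concerns the null space property on a given support, under excitation and irrepresentability of the conditional covariance with a fixed small constant. If $\log m\ge\log^4s$, the worst-case sample size has exact order $s\log m$ for independent regressors, and $s\log m\,(1+\log s/\log\log m)$ for adapted ones. The ratio of the two diverges whenever $m\ge s^4$ and $\log s/\log\log m\to\infty$. We also prove a restricted isometry relative to the conditional covariance, uniformly over supports, from $O(s\log^2s\log m)$ bounded adapted samples. The upper bounds give a penalized forgetting factor least squares algorithm whose window is nearly linear in $s$ and whose error, with high probability, involves only noise and drift.

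**Keywords:** Stochastic dynamic system, compressive sensing, feedback, null space property, forgetting factor, excitation condition

## 1. INTRODUCTION

The regressors of a feedback system depend on their own history. Guo (1994) showed that recursive least squares with forgetting factor (FFLS) can nevertheless be analyzed under a lower bound on conditional covariances. For sparse parameters, one would like such a condition to work with a data window close to the sparsity $s$, however large the dimension $m$ is.

Penalized versions of FFLS were proposed by Angelosante et al. (2010) and Babadi et al. (2010), and Zhao et al. (2020) studied sparse identification under feedback in fixed dimension. Chen et al. (2023) compress sparse regressors to dimension $d$ and apply Guo's theory. Their analysis needs no independence. However, its restriction on the forgetting factor forces a window of order at least $d^2$, and its error bound contains a compression term proportional to the parameter. Their work raises a basic question: *does dependence on the past make sparse recovery need more data?*

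For independent bounded regressors, nearly linear sample sizes are known (Rudelson and Vershynin, 2008; Rudelson and Zhou, 2013; Bourgain, 2014; Haviv and Regev, 2017). Burstein et al. (2026) recently obtained restricted isometry from $O(s\log s\log(em/s))$ sampled Fourier or Hadamard rows, matching the Hadamard lower bound of Błasiok et al. (2019). A single fixed vector can be recovered from $O(s\log m)$ independent, isotropic and bounded rows (Candès and Plan, 2011). For general bounded adapted regressors, the best bound known to us is of order $s^2\log m$. It comes from entrywise martingale concentration, as in Oh et al. (2021).

We answer the question for the null space property on a given support $S$. This is the exact condition for $\ell_1$ minimization to recover every parameter supported on $S$. Assume bounded entries, and a conditional covariance that is exciting on $S$ and irrepresentable. For $\log m\ge\log^4s$, the worst-case sample size is of order

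$$
s\log m\quad\text{(independent)},\qquad s\log m\Big(1+\frac{\log s}{\log\log m}\Big)\quad\text{(adapted)}.
$$

Outside this range our bounds need not match. They still separate the two cases when $m\ge s^4$ and $\log s/\log\log m\to\infty$, for example when $m=s^4$. For the property considered, the independent bound also improves on what the restricted isometry results above imply when $m\ge s^4$. In addition, without irrepresentability and for all supports at once, we reduce $s^2\log m$ to $s\log^2s\log m$.

Several of our tools are borrowed. The decomposition by amplitude comes from Bourgain (2014) and Haviv and Regev (2017). Correcting from coarse to fine levels within one entropy budget is the entropic descent of Burstein et al. (2026). We also use mistake-based coding (Ben-David et al., 2009), sequential symmetrization (Rakhlin et al., 2015), the exponentiated gradient method (Kivinen and Warmuth, 1997), and the passage from regret bounds to martingale bounds (Rakhlin and Sridharan, 2017). The new steps are the bilinear estimate in Lemma 3 and the construction in Theorem 3.

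Section 2 fixes notation, and Section 3 describes the model and the algorithm. Section 4 proves the upper bounds. Section 5 constructs the feedback example, and Section 6 lists what remains open.

## 2. PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=(v^TAv)^{1/2}$ for $A\succeq0$. The restriction of $v$ to an index set $S$ is $v_S$. Throughout, $2\le s\le m$ and

$$L=\log(2m),\qquad l=\log(2s).$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence. For $x,y\in\mathbb R^2$, put $[x,y]=x_1y_1-x_2y_2$.

### 2.2 Compressive sensing theory

**Definition 1.** A matrix has the *null space property on $S$* if each nonzero vector $v$ in its kernel satisfies $\|v_S\|_1<\|v_{S^c}\|_1$.

This holds exactly when every vector supported on $S$ is the unique $\ell_1$ minimizer consistent with its measurements (Foucart and Rauhut, 2013, Theorem 4.4). For a Gram matrix $\hat\Sigma$ and $\kappa\in(0,1]$, we shall prove the robust form

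$$
\|v_S\|_1-\|v_{S^c}\|_1+\frac\kappa4\|v\|_1\le\frac{4\sqrt s}{\kappa}\|v\|_{\hat\Sigma}\qquad\text{for all }v\in\mathbb R^m. \tag{1}
$$

This is a version of the compatibility condition for the Lasso (van de Geer and Bühlmann, 2009).

## 3. PROBLEM FORMULATION

### 3.1 System model

Consider

$$y_t=\varphi_t^T\theta_t+w_t,\qquad t\ge1,$$

where $\theta_t\in\mathbb R^m$ is $s$-sparse and $\varphi_t$ is adapted to a filtration $\{\mathcal F_t\}$. Divide a window into $n$ blocks of length $h$, and define

$$
\hat\Sigma=\frac1{nh}\sum_{t=1}^{nh}\varphi_t\varphi_t^T,\qquad
\bar\Sigma=\frac1{nh}\sum_{k=0}^{n-1}\mathbb E\Big[\sum_{t=kh+1}^{(k+1)h}\varphi_t\varphi_t^T\,\Big|\,\mathcal F_{kh}\Big].
$$

Put $\Delta=\hat\Sigma-\bar\Sigma$ and $\Omega=\hat\Sigma+\bar\Sigma$. Other windows are treated by shifting time.

In the *independent case*, each block is independent of the $\sigma$-algebra at its start. In the *adapted case*, nothing is assumed about dependence.

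### 3.2 Penalized FFLS algorithm

We use the square-root penalization of Belloni et al. (2011), whose tuning does not require the noise level.

**Algorithm 1.** Choose $\alpha\in(0,1)$ and $\lambda>0$, and set $G_0=0$. For $t=1,2,\dots$:

**Step 1.** With $\phi_t=(\varphi_t^T,y_t)^T$, update $G_t=\alpha G_{t-1}+(1-\alpha)\phi_t\phi_t^T$.

**Step 2.** Output $\hat\theta_t\in\arg\min_\theta\{\|(\theta^T,-1)^T\|_{G_t}+\lambda\|\theta\|_1\}$.

The algorithm stores a full Gram matrix. Our concern is the length of its window, $1/(1-\alpha)$.

## 4. STABILITY ANALYSIS

Assumption 1 is in force throughout this section. The other two are alternatives, with $\kappa\in(0,1]$.

**Assumption 1.** $\|\varphi_t\|_\infty\le1$ for all $t$.

**Assumption 2.** Almost surely, $v^T\bar\Sigma v\ge\kappa\|v\|^2$ whenever $\|v\|_1\le4\sqrt s\|v\|$.

**Assumption 3.** For a deterministic set $S$ with $|S|\le s$, almost surely

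$$\bar\Sigma_{SS}\succeq\kappa I,\qquad \max_{i\notin S}\|\bar\Sigma_{SS}^{-1}\bar\Sigma_{Si}\|_1\le1-\kappa.$$

**Remark 1.** Assumption 2 is conditional excitation restricted to nearly sparse directions. The second part of Assumption 3 is the sign-uniform irrepresentable condition (Zhao and Yu, 2006), imposed only on the conditional covariance. Some excitation of the active coordinates is unavoidable: if $\varphi_t$ and $\theta_t$ have disjoint supports, then $y_t=w_t$.

We begin by symmetrizing. Let $\psi_t$, $1\le t\le n$, be a uniformly chosen regressor from block $t$. Using independent auxiliary randomness, draw $\psi_t'$ from the conditional law of $\psi_t$ given $\mathcal F_{(t-1)h}$, and draw a fair sign $\sigma_t$. Let $Z_t$ be the $2\times m$ matrix with rows $(\psi_t,\psi_t')$ if $\sigma_t=1$, and $(\psi_t',\psi_t)$ otherwise.

By exchangeability, $\sigma_t$ is fair given $Z_t$, $\mathcal F_{(t-1)h}$ and the earlier auxiliary variables. In the independent case, the signs are independent and fair given all of $Z_1,\dots,Z_n$. For fixed $a,b$,

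$$
\mathbb E\Big[\sum_t\sigma_t[Z_ta,Z_tb]\Big|\mathcal F_{nh}\Big]=n\,a^T\Delta b,\qquad
\mathbb E\Big[\sum_t\|Z_tb\|^2\Big|\mathcal F_{nh}\Big]=n\,b^T\Omega b. \tag{2}
$$

Fix $S$ with $|S|\le s$, and define

$$\mathcal A=\{a:\ a_{S^c}=0,\ \|a\|\le s^{-1/2}\}\ \subset\ \mathcal B=\{b:\|b\|_1\le1\}.$$

Associate with these sets the potentials and constants

$$
\Psi(y)=\frac{\|y_S\|^2}{2s},\ D=1\quad\text{for }\mathcal A;\qquad
\Psi(y)=\log\Big(\frac1m\sum_i\cosh y_i\Big),\ D=2L\quad\text{for }\mathcal B.
$$

In both cases $\Psi(0)=0$, and for every $u$ in the corresponding set,

$$
\Psi(y)-y^Tu\ge-\frac D2,\qquad \Psi(y+z)\le\Psi(y)+z^T\nabla\Psi(y)+\frac12\|z\|_\infty^2. \tag{3}
$$

For $\mathcal B$, the first inequality follows from $\Psi(y)\ge\|y\|_\infty-L$. The second holds because the second derivative along $z$ is the variance of a variable with values $\pm z_i$.

In Lemmas 1–3, let $0<\epsilon\le1/4$, $0<\eta\le1/2$ and $R\ge4$. Put

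$$\ell=\log(1/\eta),\qquad J=\lceil\ell/\log R\rceil,\qquad\gamma_j=R^{-j/2}.$$

Set $\Gamma_R=J$ in the adapted case and $\Gamma_R=1$ in the independent case. A *code of level $j$*, $1\le j\le J$, is a tuple $r=(r_1,\dots,r_j)$ of vectors in $\{0,1,2,\dots\}^{4n}$.

**Lemma 1.** For either of the sets $\mathcal A,\mathcal B$, one can attach to each code a number $K(r)$ and vectors $Y_t(r)\in\mathbb R^2$ with the following properties.

(i) $\sum_re^{-K(r)}\le1$. The vector $Y_t(r)$ is a function of $Z_1,\dots,Z_t$ in the adapted case, and of $Z_1,\dots,Z_n$ in the independent case. The sets $E(r)=\{t:Y_t(r)\ne0\}$ are disjoint along the initial segments of any code.

(ii) Each $u$ in the set has a random code of level $J$, with initial segments $r^1,\dots,r^J$, such that $Y_t=\sum_jY_t(r^j)$ satisfies

$$
\|Y_t-Z_tu\|\le2\epsilon\|Z_tu\|+2\sqrt\eta,\quad \|Y_t\|\le2\|Z_tu\|,\quad\|Y_t(r^j)\|\le2\gamma_{j-1}, \tag{4}
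$$

$$
\sum_j\gamma_{j-1}^2K(r^j)\le C(\epsilon^{-2}R\,\Gamma_RD\ell+\eta n). \tag{5}
$$

**Proof.** Put $\rho_j=\epsilon\gamma_j$. At level $j$ we maintain a state $y$. If a row $\psi$ satisfies $|\psi^T(u-\nabla\Psi(y))|>\rho_j$, we correct it by adding $\pm\rho_j\psi$ to $y$, with the sign of the error. By (3), this lowers $\Psi(y)-y^Tu$ by at least $\rho_j^2/2$. Let $r_j$ count the corrections by row and sign.

In the adapted case, start each level at $y=0$ and scan $t=1,\dots,n$. At time $t$, correct the two rows of $Z_t$ until both are accurate, and then set $P_{j,t}=Z_t\nabla\Psi(y)$.

In the independent case, start at $y=0$ only once. At level $j$, correct until all $2n$ rows are accurate, and then set $P_{j,t}=Z_t\nabla\Psi(y)$ for every $t$.

There are $\Gamma_R$ runs, so (3) gives

$$\|P_{j,t}-Z_tu\|_\infty\le\rho_j,\qquad\sum_j\rho_j^2\|r_j\|_1\le\Gamma_RD. \tag{6}$$

The state is the sum of the corrections made so far. Hence $P_{j,t}$ is defined for an arbitrary code, with the dependence stated in (i). Let $Y_t(r^j)=P_{j,t}$ if $j$ is the first level with $\|P_{j,t}\|_\infty>\gamma_j$, and let it be zero otherwise.

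For the code of $u$ and $t\in E(r^j)$, we have

$$(1-\epsilon)\gamma_j\le\|Z_tu\|_\infty\le(1+\epsilon)\gamma_{j-1}.$$

If $t$ lies in none of these sets, then $\|Z_tu\|_\infty\le(1+\epsilon)\sqrt\eta$. These bounds and (6) give (4).

Finally, put $K(r)=\sum_{i\le j}(\ell\|r_i\|_1+8\eta n+1)$. Since $\sum_{r_i}\eta^{\|r_i\|_1}=(1-\eta)^{-4n}\le e^{8\eta n}$, the codes of level $j$ contribute at most $e^{-j}$ to the sum in (i). Inequality (5) follows from (6) and $\sum_{j\ge i}\gamma_{j-1}^2\le\frac43\gamma_{i-1}^2=\frac43R\epsilon^{-2}\rho_i^2$. ■

We shall use the following union bound. Call $\{d_t\}$ *admissible* if $d_t$ is a function of $Z_1,\dots,Z_t$ and $\sigma_1,\dots,\sigma_{t-1}$. In the independent case it is enough that, given all the $Z_t$, the indices can be ordered so that each $d_t$ depends only on preceding signs. Successive conditioning gives

$$\mathbb E\exp\Big(\nu\Big|\sum_t\sigma_td_t\Big|-\frac{\nu^2}2\sum_td_t^2\Big)\le2.$$

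Suppose that each code has an admissible sequence, and each level has a number $\nu_j>0$. Sum these exponentials with weights $e^{-K(r)}$, add one, and call the logarithm $X$. Then $X\ge0$, $\mathbb Ee^X\le3$, and every code of level $j$ satisfies

$$
\Big|\sum_t\sigma_td_t(r)\Big|\le\frac{\nu_j}2\sum_td_t(r)^2+\frac{K(r)+X}{\nu_j}. \tag{7}
$$

By Jensen's inequality, $\mathbb E[X|\mathcal F_{nh}]$ obeys the same exponential moment bound.

**Lemma 2.** There is $X\ge0$ with $\mathbb Ee^X\le3$ such that, for all $b\in\mathcal B$,

$$
|b^T\Delta b|\le17\epsilon\,b^T\Omega b+\frac{C\Gamma_4L\ell}{\epsilon^3n}+\frac C\epsilon\Big(\eta+\frac Xn\Big).
$$

**Proof.** Apply Lemma 1 to $\mathcal B$ with $R=4$. In (7), take $d_t(r)=[Y_t(r),Y_t(r)]$ and $\nu_j=\epsilon/\gamma_{j-1}^2$. For the code of $b$, (4) gives $d_t(r^j)^2\le16\gamma_{j-1}^2\|Z_tb\|^2$ on $E(r^j)$. Summing over the levels and using (5),

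$$
\Big|\sum_t\sigma_t[Y_t,Y_t]\Big|\le8\epsilon\sum_t\|Z_tb\|^2+C\epsilon^{-3}\Gamma_4L\ell+C\epsilon^{-1}(\eta n+X).
$$

Also by (4), $|[Y_t,Y_t]-[Z_tb,Z_tb]|\le9\epsilon\|Z_tb\|^2+3\eta/\epsilon$. Now apply (2) for $b$ in a countable dense set, and extend by continuity. ■

The next lemma is the key estimate. Only $a$ is encoded, while $b$ is handled by an online algorithm. As a result, the factors $R$, $T$ and $\ell$ in the coding cost do not multiply $L$.

**Lemma 3.** Let $T\ge1$. There is $X\ge0$ with $\mathbb Ee^X\le3$ such that, for all $a\in\mathcal A$ and $b\in\mathcal B$,

$$
|a^T\Delta b|\le9\epsilon\,a^T\Omega a+\frac{3\epsilon}{T^2}b^T\Omega b+\frac{C\Gamma_R(L+RT^4\ell)}{\epsilon^3n}+\frac{CT^2}\epsilon\Big(\eta+\frac Xn\Big).
$$

**Proof.** Put $\omega=\epsilon/T^2$, and apply Lemma 1 to $\mathcal A$ with accuracy $\epsilon/T$. For the code of $a$, (4) gives

$$
|[Z_ta-Y_t,Z_tb]|\le\epsilon\|Z_ta\|^2+2\omega\|Z_tb\|^2+\eta/\omega. \tag{8}
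$$

For an arbitrary code, define the concave functions

$$F_t(b)=\sigma_t[Y_t,Z_tb]-\omega\|Z_tb\|^2.$$

Visit the indices of $E(r^1)$ in increasing order, then those of $E(r^2)$, and so on. Use the potential $\Psi$ of $\mathcal B$, starting from $y=0$. On visiting $t$, set $\hat b_t=\nabla\Psi(y)$ and then add $\epsilon\nabla F_t(\hat b_t)$ to $y$. In the adapted case, reset $y=0$ at the start of each level. In the independent case, never reset.

By (3), over each of the $\Gamma_R$ runs and for all $b\in\mathcal B$,

$$
\sum_t\nabla F_t(\hat b_t)^T(b-\hat b_t)\le\frac L\epsilon+\frac\epsilon2\sum_t\|\nabla F_t(\hat b_t)\|_\infty^2 .
$$

Assumption 1 gives $\|\nabla F_t(\hat b_t)\|_\infty^2\le4\|Y_t\|^2+16\omega^2\|Z_t\hat b_t\|^2$. Concavity and $8\epsilon\omega\le1/2$ therefore yield

$$
\sum_tF_t(b)\le\frac{\Gamma_RL}\epsilon+2\epsilon\sum_t\|Y_t\|^2+\sum_t\Big(\sigma_t[Y_t,Z_t\hat b_t]-\frac\omega2\|Z_t\hat b_t\|^2\Big), \tag{9}
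$$

where the sums run over the visited indices.

Let $d_t(r^j)=[Y_t(r^j),Z_t\hat b_t]$ on $E(r^j)$, and zero elsewhere. This sequence involves neither $b$ nor the later parts of the code. It is admissible in the adapted case because of the reset, and in the independent case by the order of the visits.

For the code of $a$, we have $d_t(r^j)^2\le4\gamma_{j-1}^2\|Z_t\hat b_t\|^2$. Take $\nu_j=\omega/(4\gamma_{j-1}^2)$ in (7). By (5), the last sum in (9) is at most

$$
\frac4\omega\sum_j\gamma_{j-1}^2(K(r^j)+X)\le\frac C\omega\Big(\frac{T^2R\,\Gamma_R\ell}{\epsilon^2}+\eta n+X\Big).
$$

Combine this with (8), (9) and $\|Y_t\|\le2\|Z_ta\|$, and apply (2) as in Lemma 2. Replacing $a$ by $-a$ gives the absolute value. ■

**Theorem 1.** Under Assumption 1, let $0<\delta\le1$ and $n\ge C\delta^{-4}sL\log^2(s/\delta)$. With probability at least $1-3\exp(-c\delta^2n/s)$,

$$
|v^T(\hat\Sigma-\bar\Sigma)v|\le\delta\big(v^T\bar\Sigma v+\|v\|_1^2/s\big)\qquad\text{for all }v\in\mathbb R^m.
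$$

Here $s\ge2$ may be any real number.

**Proof.** By homogeneity, take $\|v\|_1=1$. Apply Lemma 2 with $\epsilon=\delta/51$ and $\eta=c\delta^2/s$, on the event $X\le\eta n$. It gives $|v^T\Delta v|\le\frac\delta3v^T\Omega v+\frac{2\delta}{3s}$. Substitute $\Omega=2\bar\Sigma+\Delta$ and rearrange. ■

**Theorem 2.** Under Assumptions 1 and 3, define

$$
W=\begin{cases}L+L^{2/3}l&\text{in the independent case},\\[4pt](L+L^{2/3}l)\Big(1+\dfrac{l}{\log(2+L/l^3)}\Big)&\text{in the adapted case}.\end{cases}
$$

If $n\ge C_\kappa sW$, then (1) holds with probability at least $1-e^{-\sqrt L}$.

**Proof.** Put $\xi=L/l^3$ and $\mu=\min\{l,L^{1/3}\}\ge1$. Choose

$$
(R,T^2)=\begin{cases}(4,\ 1+Ll/W)&\text{in the independent case},\\(4+\sqrt\xi,\ 1+Ll^2/W)&\text{in the adapted case}.\end{cases}
$$

Then $T^2\le2\mu$ in the first case and $T^2\le C\mu\log(2+\xi)$ in the second. Considering $\xi\le1$ and $\xi>1$ separately, we obtain

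$$RT^4l\le C(L+L^{2/3}l). \tag{10}$$

Let $\epsilon=c\kappa^2$ with $c$ small, and let $\eta=\epsilon^2/(sT^2)$. Since $T^2\le1+l^2$, we have $\ell\le C_\kappa l$. Consequently,

$$\Gamma_R(L+RT^4\ell)\le C_\kappa W,\qquad\Gamma_4L\ell\le C_\kappa T^2W. \tag{11}$$

Apply Lemma 3 with these parameters, and Lemma 2 with accuracy $1/51$ and the same $\eta$. Work on the event that both variables $X$ are at most $\eta n$. Its complement has probability at most $6e^{-\eta n}$. By (10), $W/T^2\ge c\sqrt W\ge c\sqrt L$, so this probability is at most $e^{-\sqrt L}$ when the constant in the sample size is large enough.

On this event, (11) and $\Omega=2\hat\Sigma-\Delta$ give, for all $a\in\mathcal A$ and $b\in\mathcal B$,

$$b^T\Omega b\le3b^T\hat\Sigma b+CT^2/s, \tag{12}$$

$$|a^T\Delta b|\le9\epsilon\,a^T\Omega a+3\epsilon T^{-2}b^T\Omega b+C\epsilon/s. \tag{13}$$

Let $\|v\|_1=1$. We may assume $\|v\|_{\hat\Sigma}^2\le1/s$, since (1) is otherwise immediate. Define $a\in\mathcal A$ by $a_S=(\kappa/s)\bar\Sigma_{SS}^{-1}\operatorname{sign}(v_S)$. Assumption 3 gives

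$$
a^T\bar\Sigma a\le\frac1s,\qquad a^T\bar\Sigma v\ge\frac\kappa s\big(\|v_S\|_1-(1-\kappa)\|v_{S^c}\|_1\big). \tag{14}
$$

Taking $b=a$ in (13) and using $\Omega=2\bar\Sigma+\Delta$, we find $a^T\Omega a\le4/s$. Taking $b=v$ in (12) and (13) then gives $|a^T\Delta v|\le C\epsilon/s\le\kappa^2/(4s)$. By the Cauchy–Schwarz inequality,

$$a^T\bar\Sigma v\le\frac{2\|v\|_{\hat\Sigma}}{\sqrt s}+\frac{\kappa^2}{4s}.$$

Write $x=\|v_S\|_1-\|v_{S^c}\|_1$, so that $\|v_{S^c}\|_1=(1-x)/2$. Comparison with (14) yields

$$\Big(1-\frac\kappa2\Big)x+\frac\kappa4\le\frac{2\sqrt s}\kappa\|v\|_{\hat\Sigma}.$$

Dividing by $1-\kappa/2\in[1/2,1]$ proves (1). ■

We now return to Algorithm 1. Noise and drift are measured by

$$\mathcal E_t^2=(1-\alpha)\sum_{k=1}^t\alpha^{t-k}\big(w_k+\varphi_k^T(\theta_k-\theta_t)\big)^2.$$

**Corollary 1.** Under Assumption 1, let $\lambda=\kappa/(24\sqrt s)$, $n=\lfloor1/(2h(1-\alpha))\rfloor$ and $t\ge nh$. Form $\bar\Sigma$ from the last $nh$ samples. Suppose that either

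(a) Assumption 2 holds and $n\ge C_\kappa sl^2L$, or

(b) Assumption 3 holds, $\theta_t$ is supported on $S$, and $n\ge C_\kappa sW$.

Then, with probability at least $1-e^{-\sqrt L}$,

$$\|\hat\theta_t-\theta_t\|_1\le192\kappa^{-2}\sqrt s\,\mathcal E_t.$$

In case (a), also $\|\hat\theta_t-\theta_t\|\le72\kappa^{-2}\mathcal E_t$. The parameters and the noise may depend arbitrarily on the regressors.

**Proof.** In case (a), apply Theorem 1 with $\delta=1/2$ and $32s/\kappa$ in place of $s$. It gives $v^T\hat\Sigma v\ge\kappa\|v\|^2/4$ on the cone of Assumption 2. Hence, for all $v$,

$$\|v\|\le\frac{\|v\|_1}{4\sqrt s}+\frac2{\sqrt\kappa}\|v\|_{\hat\Sigma}. \tag{15}$$

This implies (1) for every set of size at most $s$, and we take $S=\operatorname{supp}\theta_t$. In case (b), Theorem 2 gives (1).

The remaining argument is standard (cf. Petersen and Jung, 2022). Put $v=\hat\theta_t-\theta_t$ and $N^2=(1-\alpha)\sum_k\alpha^{t-k}(\varphi_k^Tv)^2$. Since $\alpha^{nh}\ge1/2$ and $(1-\alpha)nh\ge1/4$, we have $\|v\|_{\hat\Sigma}\le3N$. Optimality and (1) give

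$$N\le2\mathcal E_t+\lambda(\|v_S\|_1-\|v_{S^c}\|_1)\le2\mathcal E_t+\frac N2-\frac{\lambda\kappa}4\|v\|_1.$$

Thus $N\le4\mathcal E_t$ and $\|v\|_1\le8\mathcal E_t/(\lambda\kappa)$. In case (a), insert these bounds into (15). ■

## 5. A FEEDBACK EXAMPLE

The resets in Lemma 3 cost a factor equal to the number of levels. We now show that this loss is real when $\log m\ge\log^4s$.

**Theorem 3.** There is an absolute constant $m_0$ with the following property. Let $|S|=s\ge64$ and $m\ge\max\{s^4,m_0\}$. There is an adapted sequence with $\|\varphi_t\|_\infty\le1$ whose conditional covariances $\Sigma_t=\mathbb E[\varphi_t\varphi_t^T|\mathcal F_{t-1}]$ satisfy

$$\Sigma_t\succeq I/800,\qquad(\Sigma_t)_{SS^c}=0\qquad\text{for every }t, \tag{16}$$

and for which, with probability at least $1-Cm^{-1/6}$, some vector $v$ satisfies $\|v_S\|_1>\|v_{S^c}\|_1$ and

$$\varphi_t^Tv=0\qquad\text{for all }t\le c\,s\log m\Big(1+\frac{\log s}{\log\log m}\Big).$$

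There is an independent sequence with the same properties for $t\le c\,s\log m$.

The idea is to store one unit vector $z$ twice: on $S$, and on $S^c$ with an amplification of order $\sqrt{\log m}$. A measurement of a piece of $z$ on $S$ can then be cancelled by a much smaller piece on $S^c$. This fixes only the relative sign of the two pieces. Feedback merges them into one piece whose sign is still free, and the procedure repeats.

**Proof.** We may assume that $s$ is a power of $4$. Otherwise, round it down, give the surplus coordinates fresh random signs, and set $v=0$ on them.

*Step 1: nested partitions.* Put

$$q=\Big\lfloor\frac{\log m}6\Big\rfloor,\qquad J=\Big\lfloor\frac{\log(s/18)}{8\log(q+1)}\Big\rfloor,\qquad D=4J.$$

If this gives $J=0$, and also for the independent example, use $J=1$ and $D=0$ instead.

Consider the $d=(q+1)^D$ words of length $D$ over $\{0,\dots,q\}$, so that $18d^2\le s$. Give them the product probability $p$ in which the letter $0$ has mass $1/2$ and each other letter has mass $1/(2q)$.

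The *$j$-prefix* of a word is its shortest prefix containing $j$ zeros, or the whole word if there is none. For $1\le j\le J$, let $\mathcal P_j$ partition the words according to their $j$-prefix. These partitions become finer as $j$ increases. Call a piece *terminal* if its prefix has length $D$.

A nonterminal piece $P$ has a prefix of the form $u0$. Its *children* $P_1,\dots,P_q\in\mathcal P_j$ are the pieces with prefixes $u10,\dots,uq0$. They satisfy $p(P_k)=p(P)/(2q)$. The child relation forms a forest. For $j\ge2$, a parent and its children lie in one piece of $\mathcal P_{j-1}$.

A word in a terminal piece has at most $J$ zeros. When $D=4J$, such words have total mass at most $e^{-J/2}$ by Hoeffding's inequality. Thus, for both choices of $D$,

$$\sum_{j=1}^J\ \sum_{P\in\mathcal P_j\text{ terminal}}p(P)\le1. \tag{17}$$

*Step 2: bounded measurements on $S$.* Among the $s$ Walsh characters on $S$ there are $\sqrt s-1\ge d$ that are four-wise independent (Alon et al., 1986). Take $d$ of them as the columns of $H\in\{\pm1\}^{s\times d}$. Then $H^TH=sI$ and $\|Hz\|_4^4\le3s\|z\|^4$. Hölder's inequality gives

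$$\|Hz\|_1\ge s\|z\|/\sqrt3. \tag{18}$$

By the Hahn–Banach theorem, each unit vector $f\in\mathbb R^d$ therefore has a vector $x(f)\in[-1,1]^S$ with $H^Tx(f)=sf/20$.

*Step 3: the regressors.* Split $S^c$ into sets $U,V$ of size at least $m/3$. At time zero, draw independent $g_i\sim N(0,I_d)$ for $i\in U$. Initialize $z\in\mathbb R^d$ by $z_u=\sqrt{p(u)}$.

Run the stages $j=J,J-1,\dots,1$, each of length $n_0=\lfloor e^{-8}sq\rfloor$. At the start of stage $j$, define for $P\in\mathcal P_j$

$$f_P=z_P/\sqrt{p(P)},\qquad x_P=x(f_P),$$

where $z_P$ is extended by zeros. The $f_P$ are orthonormal. Let $\Pi$ be the orthogonal projector onto the span of the $Hf_P$, so that $\Pi x_P=Hf_P/20$.

If $x\in[-1,1]^S$, then $\Pi x=Hz'$ with $\|z'\|\le1$, whence $\|\Pi x\|_\infty\le\sqrt d$. Therefore

$$x^\circ=(x-\Pi x)/(2\sqrt d)\in[-1,1]^S.$$

At each time in the stage, draw $\varphi_{t,S}$ from the following list:

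1. each $x_P$ with probability $1/s$, which we call a *hit* on $P$;
2. each $x_P^\circ$ with probability $4d/s$;
3. each $\chi^\circ$, where $\chi$ is a column of $H$, with probability $4d/s$;
4. each remaining Walsh character with probability $1/(2s)$;
5. zero with the remaining probability.

The first four items have total probability at most $1/2+9d^2/s\le1$.

Fill $V$ with fresh random signs at every time. Do the same on $U$ when there is no hit. At the $k$th hit on $P$ in the stage, draw a fresh sign $\sigma_t$ and set, for $i\in U$,

$$
\varphi_{t,i}=\sigma_t\lambda_P\sin\beta_{t,i},\qquad\lambda_P=\frac{\sqrt e}2\cdot\frac{\sqrt{p(P)}}{\sin\sqrt{p(P)}}<1.
$$

Here $\beta_{t,i}=f_{P_k}^Tg_i$ if $P$ is nonterminal and $k\le q$. Otherwise the $\beta_{t,i}$ are fresh independent standard normal variables.

At the end of the stage, choose signs $\zeta_P$ by a fixed rule so that $\zeta_{P_k}=-\sigma_t\zeta_P$ for every hit that used a child. This is possible because each edge of the forest is used at most once. Multiply each $z_P$ by $\zeta_P$.

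After time $n=Jn_0$, use independent sign vectors. For large $m_0$, the number $n$ has the order claimed in the theorem, and $n\le m^{1/3}$. When $D=0$, there is a single terminal piece and the regressors are independent.

*Step 4: excitation.* Let $\mathcal F_t$ contain all randomness up to time $t$. The fresh signs make $\Sigma_t$ block diagonal with respect to $S,U,V$. The last two blocks are at least $I/2$.

For $y\in\mathbb R^S$, items 1 and 2 contribute

$$
\frac1s\sum_P\Big((x_P^Ty)^2+((x_P-\Pi x_P)^Ty)^2\Big)\ge\frac1{2s}\sum_P((\Pi x_P)^Ty)^2=\frac{\|\Pi y\|^2}{800}
$$

to $y^T(\Sigma_t)_{SS}\,y$. Items 3 and 4 contribute at least

$$\frac1{2s}\sum_{\text{all }\chi}\big(\chi^T(I-\Pi)y\big)^2=\frac12\|(I-\Pi)y\|^2.$$

This proves (16).

*Step 5: the null vector.* A given piece receives more than $q$ hits in its stage with probability at most $(en_0/(sq))^q\le C/m$. There are at most $Jd\le s$ pieces in all. Excluding an event of probability $Cm^{-3/4}$, we may assume that none does.

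Condition on the choices from the list and on the signs $\sigma_t$. They determine all the $f_P$ and the final unit vector $z$. They are independent of the normal variables and of the signs used to fill $U$ and $V$.

Later stages change signs only on coarser pieces. Hence $z$ lies in the span of the $f_P$ of every stage, and $|f_P^Tz|=\sqrt{p(P)}$. Moreover, each hit on a nonterminal piece satisfies

$$\sqrt{2q}\,f_{P_k}^Tz=-\sigma_tf_P^Tz. \tag{19}$$

Set $v_S=10Hz/s$. By (18), $\|v_S\|_1>5$. The product $\varphi_{t,S}^Tv_S$ equals $f_P^Tz/2$ at a hit on $P$, and vanishes at all other times $t\le n$.

Let $\mathcal T$ be the set of times of hits on terminal pieces. If $t\in\mathcal T$ is a hit on $P$, put $\mu_t=-\sigma_tf_P^Tz$. By (17),

$$Q:=2q+\sum_{t\in\mathcal T}\mu_t^2\le3q\le\tfrac12\log m.$$

For $i\in U$, define

$$
v_i=\frac1{|U|}\exp\Big(\sqrt{2q}\,z^Tg_i+\sum_{t\in\mathcal T}\mu_t\beta_{t,i}-\frac Q2\Big).
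$$

The variable $|U|v_i$ is the density of a Gaussian shift, with mean $1$ and second moment $e^Q$. Under this shift, at any hit on $P$, the variable $\beta_{t,i}$ is normal with mean $-\sigma_tf_P^Tz$ and variance $1$. This follows from (19) or from the definition of $\mu_t$.

Since $\mathbb E\sin N(b,1)=e^{-1/2}\sin b$, the conditional mean of $\varphi_{t,U}^Tv_U$ at a hit on $P$ is

$$\sigma_t\lambda_Pe^{-1/2}\sin(-\sigma_tf_P^Tz)=-f_P^Tz/2.$$

At other times its conditional mean is zero. Thus every residual

$$\varrho_t=\varphi_{t,S}^Tv_S+\varphi_{t,U}^Tv_U$$

has conditional mean zero. By independence over $i\in U$, both $\varrho_t$ and $\|v_U\|_1$ have conditional variance at most $e^Q/|U|\le3m^{-1/2}$. With probability at least $1-Cm^{-1/6}$, we therefore have $\|v_U\|_1\le2$ and $\|\varrho\|\le1$.

Finally, let $\Xi$ be the $n\times|V|$ matrix of signs on $V$. In the Frobenius norm,

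$$\mathbb E\big\|\Xi\Xi^T/|V|-I\big\|_F^2\le n^2/|V|\le3m^{-1/3}.$$

Hence $\Xi\Xi^T\succeq|V|I/2$ with probability at least $1-12m^{-1/3}$. Set $v_V=-\Xi^T(\Xi\Xi^T)^{-1}\varrho$. Then $\varphi_t^Tv=0$ for all $t\le n$, and $\|v_V\|_1\le\sqrt{|V|}\,\|v_V\|\le\sqrt2$. Altogether,

$$\|v_{S^c}\|_1\le2+\sqrt2<5<\|v_S\|_1.\qquad■$$

Fix $h=1$, $0<\kappa\le1/800$ and $|S|=s$. Let $n_{\rm ad}$ be the least sample size from which on every adapted design satisfying Assumptions 1 and 3 has the null space property on $S$ with probability at least $1/2$. Define $n_{\rm ind}$ in the same way for independent designs.

**Corollary 2.** Let $s\ge64$, and let $m\ge s^4$ exceed a sufficiently large absolute constant. Then

$$\frac{n_{\rm ad}}{n_{\rm ind}}\ge c_\kappa\frac{\min\{\log s,\ (\log m)^{1/3}\}}{\log\log m}.$$

If moreover $\log m\ge\log^4s$, then, up to constants depending only on $\kappa$,

$$n_{\rm ind}\asymp s\log m,\qquad n_{\rm ad}\asymp s\log m\Big(1+\frac{\log s}{\log\log m}\Big).$$

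**Proof.** Condition (16) implies Assumption 3, so Theorem 3 gives the lower bounds. Inequality (1) implies the null space property, so Theorem 2 gives the upper bounds. The first claim follows by division. If $\log m\ge\log^4s$, then $L^{2/3}l\le CL$ and $\log(2+L/l^3)\ge c\log L$, so the bounds match. ■

**Remark 2.** In Theorem 3, the parameter supported on $S$ with values $v_S$ is not recovered even from noiseless data. This parameter depends on the regressors. The theorem concerns guarantees for all parameters on $S$, such as Corollary 1(b), and makes no claim about a single parameter fixed in advance.

## 6. CONCLUDING REMARKS

For bounded regressors, the conditional excitation assumptions above yield sparse recovery from a number of samples nearly linear in $s$, whatever the dependence on the past. Dependence nevertheless has a cost. For the null space property on a given support, under Assumption 3 with small fixed $\kappa$ and for $\log m\ge\log^4s$, that cost is a factor of exact order $1+\log s/\log\log m$.

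Three questions remain open. For $m$ polynomial in $s$, we prove a separation but do not determine its order. For restricted isometry over all supports, we do not know whether the second factor $\log s$ in Theorem 1 is needed. Finally, the conditional covariances in Theorem 3 are not multiples of the identity, and the cost may be smaller under exact conditional isotropy.
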